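# The Query Complexity of Approximate Ordinal Embedding: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many comparisons of the form "is a nearer to b or to c?" are needed to embed n objects that occupy unknown positions in $\mathbb R^d$. Jamieson and Nowak showed that $\Omega(dn\log n)$ adaptive queries are needed to get every comparison right, and conjectured that this many suffice. We allow a fraction $\varepsilon$ of the comparisons to be wrong. For $3\le d\le n$ we prove that the worst-case query complexity is $\Theta(\min\{dn/\varepsilon,n^2\}+dn\log\min\{1/\varepsilon,n\})$. Thus the conjecture fails even in an approximate form, and for $\varepsilon\ge d/n$ adaptive queries beat random ones by at most a constant factor. The restriction on the dimension is sharp: in the plane, $O(n\log(1/\varepsilon)+\varepsilon^{-16})$ adaptive queries suffice for every configuration.**

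## I. Introduction

Let $x_1,\ldots,x_n$ be distinct unknown points of $\mathbb R^d$, none equidistant from two others. A *query* names three distinct objects and reveals whether $\|x_k-x_i\|<\|x_k-x_j\|$. There are $N=n\binom{n-1}{2}$ such comparisons. The main theorem of Jamieson and Nowak [1] says that $\Omega(dn\log n)$ queries are required to find an embedding that agrees with all of them. They conjectured that adaptive selection attains this bound, and showed that random selection needs $\Omega(n^3)$ queries.

In applications it is usually enough to get most comparisons right. Define the *error* of an embedding as the fraction of the $N$ comparisons that it gets wrong. Let $Q(n,d,\varepsilon)$ be the least $q$ for which some randomized adaptive algorithm, on every configuration, makes at most $q$ queries and with probability at least $2/3$ returns an embedding in $\mathbb R^d$ with error at most $\varepsilon$. The problem of [1] is the case $\varepsilon<1/N$.

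Throughout, $n\ge200$, $1\le d\le n$ and $0<\varepsilon\le2^{-15}$. Logarithms are binary and implied constants are absolute. Our main result is

$$Q(n,d,\varepsilon)=\Theta\Big(\min\Big\{\frac{dn}{\varepsilon},\,n^2\Big\}+dn\log\min\Big\{\frac1\varepsilon,\,n\Big\}\Big)\qquad(d\ge3).\tag{1}$$

For example, in $\mathbb R^3$ order $n^2$ queries are needed even when order $n^2$ mistakes are permitted. Below dimension three the answer is different:

$$Q(n,d,\varepsilon)=\Theta\big(n\log(1/\varepsilon)\big)\qquad(d\le2,\ \varepsilon\ge n^{-1/16}).\tag{2}$$

So a budget of order $n\log n$ queries achieves polynomially small error in the plane, but in $\mathbb R^3$ the best error it can guarantee is $\Theta(1/\log n)$.

After a review of earlier work in Section II, the lower bounds are proved in Section III and the upper bounds in Section IV. Section V combines them, and Section VI describes what remains open.

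## II. Related work

Alon et al. [2] showed that triplet comparisons in $\mathbb R^d$ form a class of VC dimension $\Theta(dn)$, and derived sample complexity bounds for passive learning. Their lower bounds do not cover a learner that chooses its queries. Ghosh, Chen and Yue [3] recover an approximate embedding from $O(d^8n\log n)$ queries in a noisy model, where the response probabilities carry numerical information about distances. Bodini [4] recently refuted an $O(d\log n)$ average bound for insertion algorithms that learn a single ranking of known points. Quadratic lower bounds for exact problems in restricted linear decision trees go back to Fredman [5] and Erickson [6]. They rest on individual near-ties, which an approximate algorithm may ignore.

The closest precedent for our lower bound is the work of Kane, Lovett, Moran and Zhang [7] on labeling *known* points by one unknown halfspace. They show that comparison queries give an exponential saving in $\mathbb R^2$, while $\Omega(1/\varepsilon)$ queries are needed in $\mathbb R^3$. We borrow their idea of using rapidly growing scales to hide an exceptional point in an otherwise fixed order. Orders defined by polynomials are also used for lower bounds by Alon, Moran and Moran [8]. The additional difficulty here is that the unknowns are themselves objects, which can be compared with one another from any viewpoint. We must hide $\Theta(dn)$ independent exceptions so that no such comparison helps.

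Our upper bounds for general $d$ combine Warren's theorem [9] with optimal PAC learning [10] and with Fredman's weighted insertion [5]. The planar algorithm draws on the stars of Hanneke and Yang [11], on nearest neighbor search in Delaunay hierarchies [12], [13], and on the idea of nearly homogeneous partitions for semialgebraic relations [14]. Its new ingredient is Lemma 5, which shows that a random Voronoi partition contains no large stars once a few objects are discarded.

## III. The geometry of hard embeddings

Put $a=\lfloor n/3\rfloor$, so that $a\ge n/4$ and $N\le32a^3$. Each lower bound draws the configuration from a finite family. By averaging, we may fix the random choices of the algorithm and assume that it is deterministic and succeeds with probability at least $2/3$ over that draw.

### A. Hiding clusters in a ranking

We first construct functions that move any $h$ clusters to the front of a ranking and change nothing else. Given integers $1\le h\le L$, put $M=9^h$ and $\tau_i=M^{i-L-1}$ for $0\le i\le L$. For each $h$-element set $J\subseteq\{1,\ldots,L\}$ let

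$$f_J(t)=\frac{t\prod_{j\in J}(t-\tau_j)^2}{(1+t^2)^h}.$$

Given finite sets of reals $C_0<C_1<\cdots<C_L$, the *$J$-order* lists the elements of $\bigcup_{j\in J}C_j$ increasingly, followed by all remaining elements increasingly.

**Lemma 1.** *There are sets $C_0<\cdots<C_L$, of any prescribed positive sizes, such that every $f_J$ is strictly increasing along the $J$-order.*

*Proof:* Let $g_J(t)=t\prod_{j\in J}\max\{t,\tau_j\}^2$. For $i\notin J$ we have
$$8^{-h}g_J(\tau_i)\le f_J(\tau_i)\le g_J(\tau_i).$$
Also $g_J(\tau_{i'})\ge Mg_J(\tau_i)$ for $i'>i$. Hence the values $f_J(\tau_i)$, $i\notin J$, are positive and strictly increasing. At these points
$$\frac{\tau_if_J'(\tau_i)}{f_J(\tau_i)}=1+\sum_{j\in J}\frac{2\tau_i}{\tau_i-\tau_j}-\frac{2h\tau_i^2}{1+\tau_i^2}\ge1-\frac{2h}{M-1}-\frac{2h}{M^2}>0.$$
For $i\in J$, the function $f_J$ has a double zero at $\tau_i$ and is positive nearby.

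There are finitely many $J$. So for small $\rho>0$ the intervals $I_i=(\tau_i,\tau_i+\rho)$ are disjoint, and for every $J$:

- $f_J$ is positive and strictly increasing on each $I_i$;
- $f_J$ is strictly increasing on $\bigcup_{i\notin J}I_i$;
- its values on $\bigcup_{i\in J}I_i$ are below its values on $\bigcup_{i\notin J}I_i$.

Choose $C_i\subset I_i$ in the order $i=L,\ldots,0$. Take $C_i$ so close to $\tau_i$ that, whenever $i\in J$, the values of $f_J$ on $C_i$ are below its values at all points already chosen. This orders the clusters indexed by $J$ correctly as well. ■

Next we realize these orders by distances. There are $a$ objects called *anchors*, and one object called a *target* for each $t\in\bigcup_iC_i$.

**Lemma 2.** *The sets in Lemma 1 can be chosen so that, for every sequence $J_1,\ldots,J_a$ of $h$-element sets, there is a configuration in $\mathbb R^{2h+1}$ with the following properties.*

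1. *Anchor $k$ ranks the targets, nearest first, in the $J_k$-order.*
2. *Every other comparison of two distances is strict, and its outcome does not depend on $J_1,\ldots,J_a$.*

*Proof:* With $\theta=2\arctan t$, let
$$v(t)=(\cos\theta,\sin\theta,\ldots,\cos h\theta,\sin h\theta),\qquad\|v(t)\|^2=h.$$
The conclusion of Lemma 1 survives small perturbations of the $C_i$. We may therefore assume that the distances between the points $v(t)$, $t\in\bigcup_iC_i$, are all different, since each equality is a nontrivial analytic condition.

First place anchor $k$ at $(z_k,0)\in\mathbb R\times\mathbb R^{2h}$ and target $t$ at $(0,v(t))$. For generic $z_1,\ldots,z_a$, the only equal distances are those from one anchor to the various targets. We break these ties by a perturbation.

Since $e^{\mathrm i\theta}=(1+\mathrm it)^2/(1+t^2)$, the constant $1$ and the coordinates of $v$ lie in the space $\{P(t)/(1+t^2)^h:\deg P\le2h\}$. They are $2h+1$ linearly independent functions, so they span it. The numerator of $f_J$ is monic of degree $2h+1$. Hence there are $u_J\in\mathbb R^{2h}$ and $b_J\in\mathbb R$ with
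$$f_J(t)=c(t)+\langle u_J,v(t)\rangle+b_J,\qquad c(t)=\frac{t^{2h+1}}{(1+t^2)^h}.$$
Move anchor $k$ to $(z_k,-\delta u_{J_k}/2)$ and target $t$ to $\big(0,\sqrt{1+\delta c(t)/h}\;v(t)\big)$. As $\delta\to0$ with everything else fixed, their squared distance is
$$z_k^2+h+\delta\big(f_{J_k}(t)-b_{J_k}\big)+o(\delta).$$
For small $\delta>0$, Lemma 1 gives property 1, and all comparisons that were strict keep their outcomes. One $\delta$ works for all of the finitely many sequences. ■

### B. The main lower bound

**Theorem 1.** *If $d\ge3$, then $Q(n,d,\varepsilon)=\Omega(\min\{dn/\varepsilon,n^2\})$.*

*Proof:* Set
$$h=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac n{200}\Big\rfloor\Big\},\qquad m=\Big\lfloor\min\Big\{\frac1{128\varepsilon},\frac ah\Big\}\Big\rfloor,\qquad L=hm.$$
Then $h=\Theta(d)$, $m\ge50$ and $L\le a$. Apply Lemma 2 with $|C_i|=w:=\lfloor a/L\rfloor\ge a/(2L)$ for $i\ge1$, and $|C_0|=n-a-Lw\ge a$.

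Split $\{1,\ldots,L\}$ into $h$ blocks of size $m$. Form each $J_k$ by taking one uniformly random index from each block, independently. This creates $H=ah$ independent *secrets*, one for each anchor and block.

*An accurate output reveals half of the secrets.* Fix an anchor $k$ and a block. For $j$ in the block, let $p_j$ count the pairs $(t,t_0)\in C_j\times C_0$ for which the output puts $t$ nearer to anchor $k$ than $t_0$. Guess that the secret is an index $\hat\jmath$ maximizing $p_j$.

In the true configuration this count is $w|C_0|$ at the secret $j^*$ and zero elsewhere in the block. So if $\hat\jmath\ne j^*$, the output makes at least
$$(w|C_0|-p_{j^*})+p_{\hat\jmath}\ge wa$$
mistakes on these comparisons. Different secrets involve disjoint sets of comparisons. If more than $H/2$ guesses are wrong, the number of mistakes therefore exceeds $Hwa/2\ge a^3/(4m)\ge\varepsilon N$.

*Secrets are expensive to find.* A *probe* asks whether a specified secret equals a specified index. By Lemma 2, two probes suffice to answer any query. Indeed, the order of two targets as seen from anchor $k$ depends only on whether their cluster indices belong to $J_k$, and all other answers are fixed. Simulate a $q$-query algorithm in this way, and then probe each of the $H$ guesses. This uses at most $P=2q+H$ probes.

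Call a secret *cheap* if one of the first $\lfloor4P/H\rfloor$ probes addressed to it is answered yes. Once all the other secrets are fixed, the indices tried for this secret follow a fixed sequence until the first yes. So it is cheap with probability at most $4P/(Hm)$.

Fewer than $H/4$ secrets receive more than $4P/H$ probes. Hence at least $H/4$ secrets are cheap whenever the algorithm succeeds. Markov's inequality gives
$$\frac23\le\frac{16P}{Hm}=\frac{32q}{Hm}+\frac{16}m\le\frac{32q}{Hm}+\frac13.$$
Thus $q\ge ahm/96=\Omega(\min\{dn/\varepsilon,n^2\})$. ■

### C. Counting well-separated embeddings

The second term of (1) comes from an approximate version of the counting bound in [1].

**Theorem 2.** *For every $d\ge1$, $Q(n,d,\varepsilon)=\Omega(dn\log\min\{1/\varepsilon,n\})$. An algorithm that chooses all its queries in advance needs $\Omega(n\min\{1/\varepsilon,n\})$ queries, even when $d=1$.*

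*Proof:* Let $h=\min\{d,a\}$, $H=ah$ and $m=\lfloor\min\{1/(512\varepsilon),a\}\rfloor\ge64$. In $\mathbb R^h$ place

- $a$ objects at independent uniform points $u_1,\ldots,u_a\in\{1,\ldots,m\}^h$;
- $\lfloor a/m\rfloor$ *marks* at $(i+\frac12)(1,\ldots,1)$, for each $1\le i<m$;
- $\lfloor a/h\rfloor$ *beacons* at $Re_b$, for each coordinate vector $e_b$.

Put the remaining objects at fixed positions. For large $R$, a beacon at $Re_b$ is nearer to $u_k$ than to a mark of level $i$ exactly when $u_{k,b}>i+\frac12$. Small generic offsets, independent of $u$, remove all ties and preserve this property.

Guess each $u_{k,b}$ by choosing the value that best agrees with the output on the corresponding comparisons. Two different values disagree on at least $\lfloor a/m\rfloor\lfloor a/h\rfloor\ge a^2/(4mh)$ comparisons, so a wrong guess implies at least half that many mistakes. More than $H/2$ wrong guesses would imply more than $a^3/(16m)\ge\varepsilon N$ mistakes.

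There are at most $2^q$ outputs. Each vector of guesses agrees in at least half its coordinates with at most $2^Hm^{H/2}$ of the $m^H$ choices of $u$. Thus $2/3\le2^{q+H}m^{-H/2}$, which gives $q\ge(H/6)\log m$. This proves the first claim.

For the second, take $h=1$ and suppose that $q_k$ of the fixed queries involve object $k$. As $u_k$ increases with everything else fixed, each of their answers changes at most twice. So $u_k$ is guessed correctly with probability at most $(2q_k+1)/m$. Summing over $k$ gives $(6q+a)/m\ge a/3$, and hence $q\ge a(m-3)/18$. ■

## IV. Algorithms for selecting queries

It is enough to predict the comparisons with error at most $\varepsilon/2$. An embedding in $\mathbb R^d$ that agrees best with the predictions then has error at most $\varepsilon$, and finding it takes no further queries.

### A. Matching bounds for dimension at least three

We use two published results. Warren's theorem [9] says that $r\ge D$ polynomials of degree at most two in $D$ real variables have at most $(8er/D)^D$ strict sign patterns. Hanneke [10] shows that, for a class of VC dimension $V\ge1$ and any distribution, $O(V/\varepsilon)$ independent examples labeled by a member of the class suffice to produce a predictor of error at most $\varepsilon/2$ with probability at least $2/3$.

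**Theorem 3.** *For every $d$, error $\varepsilon$ can be achieved with probability at least $2/3$ using either $O(dn/\varepsilon)$ uniformly random queries or $O(n^2+dn\log\min\{1/\varepsilon,n\})$ adaptive queries.*

*Proof:* A comparison is the sign of a quadratic polynomial in $dn$ variables. Warren's theorem therefore gives VC dimension $O(dn)$, as observed in [2], and the first bound follows from [10].

For the second, let $s=\min\{n-1,\lceil6/\varepsilon\rceil\}$. For each object $k$, choose $s$ of the other objects uniformly at random as its *pivots*. Consider the at most $n^2s$ comparisons in which an object compares one of its pivots with another object. The set $\Pi$ of their realizable answer patterns satisfies
$$\log|\Pi|\le dn\log(8ens/d)\le dn\log(8es)+n^2.$$

For each $k$, sort its pivots by insertion, and then locate each remaining object among them. Each of these at most $n^2$ tasks asks which gap of a sorted list contains an object. Following [5], choose a gap such that at most half of the surviving patterns put the object before it, and at most half put it after. Query the at most two endpoints of that gap. This either completes the task or eliminates at least half of the surviving patterns. The true pattern always survives, so the total number of queries is at most $2(n^2+\log|\Pi|)$.

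Return any embedding consistent with the answers. It is exact if $s=n-1$. Otherwise it can err only when some $k$ compares two non-pivots with no pivot ranked between them. Conditional on the union of the pivots and a random pair of non-pivots, that pair is adjacent among the $s+2$ objects with probability $2/(s+2)$. So the expected error is at most $\varepsilon/3$, and Markov's inequality finishes the proof. ■

### B. Stars in the plane

Now let the objects form a set $X\subset\mathbb R^2$. This includes $d=1$. A small perturbation changes no answer, so we may assume that no three objects are collinear and no four are cocircular.

For $x,y,z\in X$, let $\ell(x,y,z)$ be $1$ if $\|x-y\|<\|x-z\|$ and $0$ otherwise. Evaluating $\ell$ takes at most one query. A *test* is a function on $X$ of one of the three kinds
$$\ell(\cdot,p,q),\qquad\ell(p,\cdot,q),\qquad\ell(p,q,\cdot),\qquad p,q\in X.$$
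For each nonconstant test, fix a line or circle that misses $X$ and whose two sides correspond to the two values.

Fix $T\ge2$ tests. The *type* of an object is its vector of $T$ test values. The curves cut the plane into at most $T^2-T+2\le T^2$ regions, so there are at most $T^2$ types. Let $V$ consist of the centers of the circles and the intersection points of distinct curves. Then $|V|\le T^2$.

We want to find most types with $O(\log T)$ queries each, and stars are the obstacle. A set of $K$ objects, or of $K$ types, is a *$K$-star* if each member is separated from all the others by one of the $T$ tests. Subsets of stars are stars. The next lemma is a form of the relation between stars and splitting in [11].

**Lemma 3.** *If a nonempty set $P$ of types contains no $K$-star, its members can be identified by a decision tree of tests with depth $O(K^2\log|P|)$.*

*Proof:* It suffices to show that, when $|P|\ge2$, some test has at least $|P|/(2K^2)$ members on each side. This is clear if $|P|\le2K^2$. Otherwise suppose that no such test exists.

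All members of $P$, with at most one exception, are in the minority for some test. Assign one such test to each. Draw $K$ members independently and uniformly. The probability that some draw is the exception, or lies in the minority of the test assigned to another draw, is at most
$$\frac K{2K^2}+\frac{K(K-1)}{2K^2}<1.$$
In every other outcome the draws form a $K$-star, a contradiction. ■

In the plane, a star whose points lie at widely separated scales forces a point of $V$ at a comparable scale.

**Lemma 4.** *Choose any origin. Let $x_1,\ldots,x_5$ be nonzero points that form a star. Suppose that $\|x_{i+1}\|\ge100\|x_i\|$ for each $i<5$, and that all directions $x_i/\|x_i\|$ are within $0.02$ of one unit vector $e$. Then some $v\in V$ satisfies $\|x_1\|\le\|v\|\le1000\|x_5\|$.*

*Proof:* Suppose not. Put $r=\|x_5\|$ and take $e=(1,0)$. We use the inequality
$$\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le\frac{2\|y-z\|}{\|y\|}.\tag{3}$$

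For $l\in\{2,3,4\}$, let $\gamma_l$ be a curve separating $x_l$ from the other four points. Let $\phi_l$ be the signed distance to $\gamma_l$, positive at $x_l$. If $\|c\|<\|x_1\|$, then $\|x_1-c\|<\|x_l-c\|<\|x_5-c\|$, so $\gamma_l$ is not a circle centered at $c$. Since centers belong to $V$, it follows that $\gamma_l$ is a line, or a circle whose center has norm greater than $1000r$. By (3), on the disk $D=\{\|z\|\le4r\}$ the unit vector $\nabla\phi_l$ varies by at most $0.02$.

Again by (3), the directions of $x_l-x_1$ and $x_5-x_l$ are within $0.04$ of $e$. We have $\phi_l(x_1)<\phi_l(x_l)$ and $\phi_l(x_l)>\phi_l(x_5)$. The mean value theorem on these two segments therefore gives $|\partial_1\phi_l|\le0.06$ throughout $D$. Hence $\partial_2\phi_l$ has constant sign on $D$ and absolute value above $0.99$.

Two of the three indices, say $l$ and $l'$, give the same sign. After a reflection we may take it to be positive. Both functions are 1-Lipschitz and vanish somewhere in $\{\|z\|\le r\}$, so both have absolute value at most $2r$ on $[0,r]\times\{0\}$. Consequently, in the rectangle $[0,r]\times[-3r,3r]\subset D$, both curves are graphs of continuous functions on all of $[0,r]$.

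The point $x_l$ is above $\gamma_l$ and below $\gamma_{l'}$, and the reverse holds for $x_{l'}$. So the curves are distinct and meet in $D$ at an abscissa between those of $x_l$ and $x_{l'}$. This abscissa is at least $0.98\|x_2\|\ge\|x_1\|$. The meeting point belongs to $V$, a contradiction. ■

Choose a uniformly random sequence $p_1,\ldots,p_s$ of $s<n$ distinct objects, called *landmarks*. Around each $v\in V$, fix a partition of the plane into eight sectors of angle $45^\circ$. Call an object $x$ *regular* if both conditions below hold.

- **(a)** For every $v\in V$, some landmark $p$ has $\|p-v\|\le\|x-v\|$.
- **(b)** Whenever $v,v'\in V$ and $0<\|v-v'\|\le\|x-v\|$, some landmark $p$ in the same sector around $v$ as $x$ has $\|v-v'\|\le\|p-v\|\le\|x-v\|$.

**Lemma 5.** *The expected fraction of irregular objects is at most $8T^4/s$. Moreover, there is an absolute constant $K$ such that no $K$-star consists of regular objects with a common nearest landmark.*

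*Proof:* Landmarks are regular. A uniformly random non-landmark $x$ is exchangeable with the landmarks. If it is irregular, then among these $s+1$ objects it is the unique nearest one to some $v$ within a region fixed in advance. The region is the whole plane for (a), and a sector with a disk removed for (b). There are at most $|V|+8|V|(|V|-1)\le8T^4$ choices of $v$ and region. Each contributes probability at most $1/(s+1)$, which proves the first claim.

Next let $x,y$ be regular with the same nearest landmark $p$. Let $v\ne v'$ belong to $V$, and put $r=\|v-v'\|$. We claim that
$$\|y-v\|\ge r\quad\Longrightarrow\quad\|x-v\|\ge r/15.\tag{4}$$
By (a), $\|x-p\|\le2\|x-v\|$, so $\|p-v\|\le3\|x-v\|$. Let $p'$ be the landmark that (b) supplies for $y$. With $A=\|p'-v\|$ and $B=\|y-v\|$, we have $r\le A\le B$ and
$$\|y-p\|^2\le\|y-p'\|^2\le A^2+B^2-\sqrt2AB\le(B-A/5)^2.$$
Hence $\|p-v\|\ge A/5\ge r/5$, and (4) follows.

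Now suppose that $S_0$ is a $K$-star of regular objects with a common nearest landmark. Put $\lambda=10^5$. Any planar set of diameter $\Delta$ splits into at most $\kappa$ parts of diameter at most $\Delta/(4\lambda)$, where $\kappa$ is an absolute integer constant. Take $K=2\kappa^{1760}$. Repeatedly keeping a largest part gives sets $S_0\supset\cdots\supset S_{1760}$, each with at least two points.

For each $j\ge1$, some $y_j\in S_{j-1}$ is at distance at least $\frac12\operatorname{diam}S_{j-1}$ from a given point of $S_j$. Its distance from every point of $S_j$ is then at least $\frac14\operatorname{diam}S_{j-1}\ge\lambda\operatorname{diam}S_j$. Put the origin at an object $x_0\in S_{1760}$. Then $\|y_j\|\ge\lambda\|y_{j+1}\|>0$.

Divide the unit circle into 160 equal arcs. Eleven of the $y_j$ have directions in one arc, hence within $0.02$ of its midpoint. Call them $x_1,\ldots,x_{11}$ in order of increasing norm. Lemma 4, applied to $x_1,\ldots,x_5$ and to $x_6,\ldots,x_{10}$, gives $v,v'\in V$ with
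$$0<100\|v\|\le\|x_6\|\le\|v'\|\le\|x_{11}\|/100.$$
For $r=\|v-v'\|$ we obtain $\|x_{11}-v\|\ge r$ and $\|x_0-v\|\le r/99$. This contradicts (4). ■

### C. An algorithm for the plane

The learner does not know the curves, the set $V$, or which objects are regular. It gets what it needs from a training sample. Set
$$\eta=\varepsilon/800,\qquad T=3\lceil C\eta^{-1}\log(1/\eta)\rceil,\qquad s=\lceil8T^4/\eta\rceil,$$
where $C\ge1$ is a sufficiently large absolute constant. Then $s^3=O(\varepsilon^{-16})$. If $s\ge n$ we can afford every query, so assume $s<n$.

A *scan* of an object $x$ runs through $p_1,\ldots,p_s$, keeping the nearest landmark seen so far. It makes the *move* $(i,j)$ if it replaces $p_i$ by $p_j$. The *profile* of $x$ is the pair consisting of its nearest landmark and its type. A set of profiles is *admissible* if, for each landmark, the types paired with that landmark contain no $K$-star, with $K$ as in Lemma 5.

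> **Planar query selection algorithm**
>
> 1. Draw $T/3$ tests of each kind, using independent uniform pairs in $X^2$. Draw the landmarks independently of the tests.
> 2. Draw $s^2$ independent uniform training objects. Scan each one and apply all $T$ tests to it. Record the moves and profiles that occur.
> 3. Among admissible sets of recorded profiles, choose a set $\mathcal A$ covering the most training draws. For each landmark, build the tree of Lemma 3 for its types in $\mathcal A$.
> 4. For each non-landmark, run a shortened scan, which compares the current landmark $p_i$ with $p_j$ only if $(i,j)$ is a recorded move. Assign the object to the landmark reached. Assign each landmark to itself.
> 5. Label each object with the type returned by the tree of its assigned landmark. If that landmark has no types in $\mathcal A$, use any recorded type.
> 6. For each ordered triple of labels in use, draw independent uniform objects with those labels and evaluate $\ell$ on them. Predict this value for all triples with those labels.

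Fig. 1: Selecting queries for an arbitrary planar configuration.

**Lemma 6.** *Step 4 uses $O(n\log s)$ queries in expectation. The expected fraction of objects that it does not assign to their nearest landmark is at most $6/s$.*

*Proof:* We use four standard facts about planar point sets in general position.

- The Delaunay graph has average degree below six.
- The two sites nearest to a given point are Delaunay neighbors.
- Deleting a site creates new Delaunay edges only between its former neighbors.
- A site is the nearest neighbor of at most six others.

Any move $(i,j)$ is an edge at $p_j$ in the Delaunay graph of $\{p_1,\ldots,p_j\}$. Since $p_j$ is a uniform member of this set, the expected number of distinct moves made by full scans of all objects is at most $6s$.

If a fraction $\pi$ of the objects make a given move, it goes unrecorded with probability $(1-\pi)^{s^2}$, and $\pi(1-\pi)^{s^2}\le s^{-2}$. So the expected fraction of objects with an unrecorded move is at most $6/s$. These objects cost at most $6n$ queries in expectation. For every other object, the shortened scan makes the same moves as the full scan.

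To bound their cost, take a uniform non-landmark $x$ and put $Y=\{x,p_1,\ldots,p_j\}$. Let $\nu(x)$ be the nearest neighbor of $x$ in $Y\setminus\{x\}$. If all moves of $x$ are recorded and a query is made at time $j$, then $p_j$ either equals $\nu(x)$ or is adjacent to it in the Delaunay graph of $Y\setminus\{x\}$. Given $Y$ and $x$, this condition on $p_j$ has probability at most
$$\frac{1+\deg_{Y\setminus\{x\}}\nu(x)}j\le\frac{1+\deg_Y\nu(x)+\deg_Yx}j.$$
Given $Y$, the object $x$ is uniform in $Y$, so the right side averages to at most $(1+36+6)/j$. Summing over $j\le s$ completes the proof. ■

**Theorem 4.** *If $d\le2$, then $Q(n,d,\varepsilon)=O(n\log(1/\varepsilon)+\varepsilon^{-16})$.*

*Proof:* Steps 2 and 6 use at most $s^2(s+T)+T^6=O(s^3)$ queries. By Lemmas 3 and 6, steps 4 and 5 use $O(n\log(1/\varepsilon))$ queries in expectation. It remains to bound the error.

*Most labels are true types.* Let $\mu$ be the distribution of the profile of a uniform object, and let $\hat\mu$ be its empirical distribution in the training sample. There are at most $sT^2$ profiles, so the Cauchy–Schwarz inequality gives
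$$\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{sT^2/s^2}\le\eta.$$
By Lemma 5, the set $\mathcal R$ of profiles of regular objects is admissible, and $\mathbb E\,\mu(\mathcal R^c)\le\eta$. Its recorded part is a candidate in step 3, so $\hat\mu(\mathcal A)\ge\hat\mu(\mathcal R)$. Therefore
$$\mu(\mathcal A^c)\le\mu(\mathcal R^c)+\|\hat\mu-\mu\|_1.$$
An object receives its true type if its profile is in $\mathcal A$ and it is assigned to its nearest landmark. The fraction $\beta$ of mislabeled objects thus satisfies $\mathbb E\beta\le2\eta+6/s\le3\eta$.

*Objects of one type are nearly interchangeable.* Fix a kind of test and two objects $x,x'$. The pairs $(p,q)$ whose test separates $x$ from $x'$ are described by a Boolean combination of two quadratic inequalities in $\mathbb R^4$. Such sets form a family of bounded VC dimension. The $\varepsilon$-net theorem [15] says that, for such a family, $O(\eta^{-1}\log(1/\eta))$ independent samples meet every member of measure greater than $\eta$, with probability at least $1-\eta/3$. So with probability at least $1-\eta$, any two objects of the same type are separated by at most an $\eta$ fraction of the tests of each kind.

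*Most predictions are right.* Fix an outcome of steps 1–5 in which this last event holds. Draw $(x,y,z)$ uniformly from $X^3$, and let $(x',y',z')$ be the triple drawn for its labels in step 6. The pairs $(x,x')$, $(y,y')$, $(z,z')$ are independent. Within each pair, both objects are uniform on $X$ and have the same label.

Replace $x,y,z$ by $x',y',z'$ one at a time. At each replacement, the two exchanged objects have the same type except with probability at most $2\beta$. The other two arguments of $\ell$ form a uniform pair independent of them. So each replacement changes $\ell$ with probability at most $2\beta+\eta$.

Removing the conditioning, the expected error on $X^3$ is at most $\eta+3(6\eta+\eta)=22\eta$. Since $N\ge n^3/3$, the expected error on the $N$ comparisons is at most $66\eta$. By Markov's inequality it exceeds $\varepsilon/2$ with probability at most $132/800<1/6$.

Finally, stop the algorithm if it exceeds six times the bound on its expected number of queries. This adds at most $1/6$ to the failure probability. ■

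## V. Discussion

Theorems 1 and 2 give the lower bound in (1). The upper bound follows from the first part of Theorem 3 when $\varepsilon\ge d/n$, and from the second part otherwise. Theorems 2 and 4 give (2).

For $d\ge3$ and $d\log n=o(n)$, the budget of order $dn\log n$ proposed in [1] yields a worst-case error of $\Theta(1/\log n)$, and uniformly random queries already achieve this. More generally, random queries are optimal up to a constant factor whenever $\varepsilon\ge d/n$. For $d\le2$ and $\varepsilon\ge n^{-1/16}$, in contrast, adaptivity reduces the cost per object from $\Omega(1/\varepsilon)$ to $\Theta(\log(1/\varepsilon))$.

Formula (1) is unchanged if the learner may also ask whether $\|x_i-x_j\|<\|x_k-x_l\|$ for four objects. Lemma 2 already covers these queries, and the counting argument in Theorem 2 applies to any binary questions.

## VI. Final remarks

Our bounds count queries only. We make no claim about running time, and the constant in Theorem 4 is very large. The exponent 16 has not been optimized, and we have not determined the full tradeoff for $d\le2$ when $\varepsilon<n^{-1/16}$. The configurations of Lemma 2 use exponentially separated scales, so it would also be interesting to know how (1) changes when the coordinates have bounded precision.
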